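# Relaxation exponents of real analytic singularities and Langevin sampling in Bayesian estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The log canonical threshold of a real analytic function $K\ge 0$ gives the order of $\int e^{-nK}$. We prove a dynamical counterpart. For every nonconstant analytic $K$ on a compact connected analytic domain with corners, each relaxation time $1/\gamma$ of the Langevin diffusion for $e^{-nK}$ satisfies $1+1/\gamma=e^{nh}n^{\Delta+o(1)}$. The critical points may be degenerate and non-isolated. If the minimum is the only stationary value of $K$, then $h=0$ and $\Delta$ is rational. In general $\Delta$ can be irrational, since it varies continuously in a family of polynomials in two variables. For realizable analytic learning models with relatively finite variance, including three layered tanh networks of every size, the posterior restricted to a component of a small sublevel set of the Kullback function has rational relaxation exponents.

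## 1 Introduction

Singular learning theory describes Bayesian estimation through the geometry of the Kullback function $K\geq 0$. Its log canonical threshold is
$$\lambda=\sup\{c: K^{-c}\text{ is integrable}\}.$$
Resolution of singularities shows that $\lambda$ is rational and that $\int e^{-nK}dw\asymp n^{-\lambda}(\log n)^{\theta-1}$, whatever the singularities are. Watanabe deduced the asymptotics of the stochastic complexity and the generalization error [21]. Aoyagi studied the local thresholds of three layered neural networks as those of Vandermonde matrix type singularities, and computed them for one input unit [2].

These results describe the posterior at equilibrium, but in practice it has to be sampled. The thresholds in [2] vary along the set of true parameters. The posterior can therefore have heavy parts joined only through light parts, although $K$ vanishes all the way. In this paper, we ask how long the Langevin diffusion takes to move between such parts.

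For smooth $K$, the exponential rate $h$ of the relaxation time is a mountain pass height, and the remaining factor lies between two powers of $n$ [14]. Exponential rates are also known for higher eigenvalues and for subanalytic potentials [15]. The power of $n$ has been determined under conditions on the critical points: for Morse functions [7], [12], for Morse–Bott functions [3], and for saddles with suitable normal forms [4], [5]. Results without an energy barrier are known under Polyak–Łojasiewicz conditions [8], [11], and for networks whose width grows with $n$ [19].

Vandermonde matrix type singularities in general satisfy none of these conditions. Near a connected set of true parameters we also have $h=0$, so the power of $n$ is the main term. Resolution of singularities does not give this power directly, because it changes the metric that defines the diffusion.

We first give a geometric formula for the slow relaxation times of any nonconstant analytic $K$ on a compact analytic domain, up to powers of $\log n$ (Theorem 1). We deduce that the power of $n$ always exists, and that it is rational if the minimum is the only stationary value (Theorem 2). At a degenerate saddle it need not be rational (Theorem 3). We then pass from $K$ to the actual posterior near the true parameters, and bound the exponent by log canonical thresholds (Theorems 4 and 5). We do not determine the logarithmic factors, and for networks we obtain bounds on the exponent rather than its value.

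Our main tool is the Lipschitz stratification of Mostowski [16] and Parusiński [17]. We move a path by random Lipschitz flows along the strata, and show that this thickens it almost optimally. Thickened paths are used in [14], and the matching test functions come from the method of extremal length [1]. Lipschitz geometry was applied to Poincaré inequalities on subanalytic domains in [20]. Up to normalization, the polynomials in Theorem 3 are those with which Henry and Parusiński found moduli for bi-Lipschitz equivalence [13].

Section 2 states the main results and Section 3 applies them to learning theory. The main proofs are in the Appendixes.

## 2 Relaxation exponents

An *analytic domain* is a compact connected set $W=\{w\in U: g_i(w)\ge0\text{ for all }i\}$, where $U\subset\mathbb R^d$ is open and the $g_i$ are finitely many analytic functions. At each point of $W$, we require the gradients of the vanishing $g_i$ to be linearly independent. Boxes and balls are examples.

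Throughout, $K$ is analytic near $W$ and nonconstant on $W$, and $\psi$ is a positive $C^1$ function on $W$.

**Definition 1** Set
$$\|f\|^2=\int_W f^2e^{-nK}\psi\,dw,\qquad \mathcal E(f)=\int_W|\nabla f|^2e^{-nK}\psi\,dw .$$
For $k\ge1$, set
$$\gamma_k(n)=\inf_{\dim E=k+1}\ \sup_{0\ne f\in E}\frac{\mathcal E(f)}{\|f\|^2},\qquad T_k(n)=1+\frac1{\gamma_k(n)} .$$
Here $E$ runs over spaces of $C^1$ functions or, equivalently, of Lipschitz functions.

The $\gamma_k$ are the nonzero eigenvalues of minus the generator of the reflected diffusion $dw=(-n\nabla K+\nabla\log\psi)\,dt+\sqrt2\,dB$. In particular, $\gamma_1$ is the spectral gap.

**Remark 1** The added 1 discards fast modes. It changes $1/\gamma_k$ by at most a factor $O(\log^2n)$ if $K$ has $k+1$ global minimum points $x_a$. Indeed, the test functions $(n^{-B|w-x_a|}-n^{-B\eta})_+$, with $\eta$ small and $B\eta\ge d$, give $\gamma_k=O(\log^2 n)$.

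**Definition 2** A point of $W$ is *stationary* if $\nabla K$ is a nonnegative combination of the gradients of the $g_i$ vanishing there. Let $\mathcal C$ be the set of values of $K$ at stationary points, and put $\kappa(w)=\operatorname{dist}(K(w),\mathcal C)$.

Let $K(x,y)$ be the least $t$ such that $x$ and $y$ lie in one component of $\{w\in W:K(w)\le t\}$. Set
$$h_k=\max_{x_0,\dots,x_k\in W}\ \min_{a\ne b}\ \bigl\{K(x_a,x_b)-\max(K(x_a),K(x_b))\bigr\}.$$

Local minima are stationary. The set $\mathcal C$ is finite, since it is subanalytic and has measure zero by Sard's theorem on each face of $W$.

**Definition 3** Identify $W$ with $W\times\{0\}\subset\mathbb R^{d+1}$. Given nonempty compact sets $S_0\subset\dots\subset S_{d-1}\subset\mathbb R^{d+1}$, set
$$d_j(w)=\operatorname{dist}(w,S_{j-1}),\qquad J=\prod_{j=1}^d\Bigl(d_j+\frac1n\Bigr),\qquad m=e^{-nK}J,$$
$$R(x,y)=\inf_\Gamma\int_\Gamma m^{-1/2}\,|dw| ,$$
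where $\Gamma$ runs over rectifiable paths in $W$ from $x$ to $y$. For a constant $A$, set $\Lambda=\{\kappa\le A/n\}$ and
$$\mathcal R_k(n)=\sup_{x_0,\dots,x_k\in\Lambda}\ \min_{a\ne b}\ \min(m(x_a),m(x_b))\,R(x_a,x_b)^2 .$$

One may think of $m$ as a local mass and of $R^2$ as a resistance.

**Theorem 1** There are subanalytic sets $S_j$ as above, independent of $n$ and with $\dim S_j\le j$, such that for every sufficiently large $A$ and every fixed $k\ge1$,
$$T_k(n)=(1+\mathcal R_k(n))\,(\log n)^{O(1)}\qquad(n\to\infty).$$

**Theorem 2** Fix $k\ge1$.

1. There is a real number $\Delta_k$, independent of $\psi$, such that
$$T_k(n)=e^{nh_k}\,n^{\Delta_k+o(1)}.$$
2. If $\mathcal C=\{\min K\}$, then $h_k=0$, $\Delta_k$ is a nonnegative rational number, and
$$T_k(n)=n^{\Delta_k}(\log n)^{O(1)}.$$

We call $\Delta_k$ the $k$-th *relaxation exponent*.

**Remark 2** Part 2 always applies near the minimum. Suppose that $\min K=0$, and that $\varepsilon_0>0$ is smaller than every positive critical value of $K$ on the faces of $W$, including the interior. Then each component of $W\cap\{K\le\varepsilon_0\}$ is an analytic domain with $\mathcal C=\{0\}$.

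The hypothesis of part 2 cannot be dropped.

**Theorem 3** Let $-2<s<2$, $W=[0,1]\times[-2,2]$ and $K(x,y)=y^3-3x^4y+sx^6$. Then
$$T_1(n)=e^{(2-s)n}\,n^{s/12-3/2}\,(\log n)^{O(1)}.$$

Thus $\Delta_1$ depends continuously on a coefficient of $K$, whereas a log canonical threshold is always rational.

## 3 Learning theorem

Let $X_1,\dots,X_n$ be independent samples from a true density $q$, and let $p(\cdot|w)$ be a learning model with prior $\psi$. Set
$$\ell(X,w)=\log\frac{q(X)}{p(X|w)},\qquad K(w)=\mathbb E\,\ell(X,w),\qquad K_n(w)=\frac1n\sum_{i=1}^n\ell(X_i,w).$$
The posterior is proportional to $e^{-nK_n}\psi$. Let $\widehat T_k(n)$ be the random quantity obtained by putting $K_n$ in place of $K$ in Definition 1.

We make the usual assumptions of singular learning theory (cf. [21]):

- The set $W_0=W\cap\{K=0\}$ is nonempty.
- Near $W$, the function $\ell(X,\cdot)$ is smooth, and $w\mapsto\ell(\cdot,w)$ is analytic with values in $L^2(q)$.
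- Near $W$, we have $\mathbb E\,\ell^2\le CK$ (relatively finite variance).

For $w\in W_0$, let $\lambda(w)$ be the local log canonical threshold of $K$ on $W$. Set $\lambda=\min\lambda(w)$.

**Theorem 4** Assume also that $\mathcal C=\{0\}$, as holds after the restriction in Remark 2.

1. For every $k\ge 1$, $\log\widehat T_k(n)/\log n$ converges in probability to the rational number $\Delta_k$.
2. We have $\Delta_1\le\max\{0,\ (d-1)/2-\lambda\}$.
3. If $x,y\in W_0$ and a Lipschitz function $\phi$ satisfies $\phi(x)<0<\phi(y)$, then
$$\Delta_1\ge\min\{\lambda(w):w\in W_0,\ \phi(w)=0\}-\max(\lambda(x),\lambda(y)).$$

**Example 1** Part 3 does not detect every bottleneck. On the unit ball with $d\ge5$, take $K=(w_1^2+\dots+w_{d-1}^2-w_d^2)^2$. Then $\mathcal C=\{0\}$, and $\lambda(w)=1/2$ on all of $W_0$. Let $f$ be $n^{1/4}w_d$ truncated to $[-1,1]$. We have $\mathcal E(f)=O(n^{1/2-d/4})$ and $\inf_t\|f-t\|^2\asymp n^{-1/2}$. Hence $\Delta_1\ge d/4-1>0$.

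Now consider the three layered neural network with $N$ input units, $H$ hidden units and $M$ output units,
$$f_w(z)=\sum_{i=1}^H a_i\tanh(b_i\cdot z),\qquad a_i\in\mathbb R^M,\ b_i\in\mathbb R^N .$$
The noise is standard Gaussian and the input has a compactly supported density. The true network has $r$ units $(a_i^*,b_i^*)$, where $1\le r<H$. All $a_i^*$ and $b_i^*$ are nonzero, and the $b_i^*$ are distinct up to sign.

The assumptions above hold, and $K$ has Vandermonde matrix type singularities [2]. The parameter set is a cube centered at 0 whose interior contains
$$x=((a_1^*,b_1^*),\dots,(a_r^*,b_r^*),0,\dots,0).$$

**Theorem 5** Restrict the posterior to the component of $\{K\le\varepsilon_0\}$ containing $x$, with $\varepsilon_0$ small. For all such $N,H,M,r$, we have $\widehat T_k(n)=n^{\Delta_k+o_P(1)}$ with $\Delta_k$ rational, and
$$\frac{M-N(H-r)}2\le\Delta_1\le\max\Bigl\{0,\ \frac{(M+N)H-1}2-\lambda\Bigr\}.$$

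(Proof) By Theorem 4, only the lower bound remains. Let $y$ be obtained from $x$ by exchanging units 1 and $H$. It is joined to $x$ in $W_0$: move $b_H$ to $b_1^*$, transfer the output weight, and move $b_1$ to 0.

Near $x$, the function $K$ is bounded by a constant times the sum of squares of $r(M+N)+N(H-r)$ centered coordinates. So $2\lambda(x)=2\lambda(y)$ is at most this number.

Take $\phi=|b_H|-\eta$ with $0<\eta<\min|b_i^*|$. For nonzero vectors $b$ distinct up to sign, the functions $\tanh(b\cdot z)$ and $z_j\tanh'(b\cdot z)$ are linearly independent. To see this, restrict to a generic line and examine the poles in order of their distance from 0.

Hence, at $w\in W_0$ with $\phi(w)=0$, each $\pm b_i^*$ is the input weight of a unit with nonzero output weight. These $r$ units and $a_H$ show that $w\mapsto f_w$ has rank at least $r(M+N)+M$. Therefore $2\lambda(w)\ge r(M+N)+M$, and Theorem 4(3) applies. Q.E.D.

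## 4 Appendix: Proof of Theorem 1

We may take $\psi=1$, which changes $\gamma_k$ by a bounded factor. Let $n$ be a large real number and put $L=\log n$. The letter $C$ denotes a positive constant independent of $n$ and of the points and functions considered. The letter $P$ denotes a quantity $CL^C$. Both may change from line to line.

Any $x,y\in W$ are joined in $W$ by a path of length at most $C|x-y|$. For a weight $\rho>0$, let $R_\rho$ be the length metric of $\rho|dw|$ on $W$.

We use three known facts. "Definable" refers to the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$, which contains all compact subanalytic sets.

**(F1)** [9], [10] In a definable family of uniformly bounded sets, the number of components is bounded, and the relation of lying in one component is definable. Two points of a component are joined in it by a path whose part in any ball of radius $r$ has length at most $Cr$. For the last assertion, take a definable family of paths. Each has boundedly many pieces on which all coordinates are monotone.

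**(F2)** [22] Let $S$ be compact subanalytic with $\dim S\le j$, and let $r'\le r$. The part of $S$ in a ball of radius $r$ is covered by $C(r/r')^j$ balls of radius $r'$.

**(F3)** [17, §1] Let $X\subset\mathbb R^{d+1}$ be a closed ball. Given finitely many compact subanalytic subsets, one of which is a point, there is a subanalytic Lipschitz stratification
$$\emptyset\ne S_0\subset\dots\subset S_{d+1}=X$$
for which these subsets are unions of strata. The $S_j$ are closed. The strata are the components of the sets $S_j\setminus S_{j-1}$, which are $j$-dimensional manifolds or empty. If $S_{j-1}\subset E\subset S_j$, then every $l$-Lipschitz vector field on $E$ tangent to the strata extends to a $Cl$-Lipschitz field on $X$ tangent to the strata.

Apply (F3) to $W$, to a point of $W$, and to the graphs of $K-c$ over $W$ for $c\in\mathcal C$. Take $X$ to contain these sets in its interior. This defines the $S_j$ of Theorem 1. We also put $d_{d+1}=\operatorname{dist}(\cdot,S_d)$, which vanishes on $W$.

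Call a Lipschitz field on $X$ *admissible* if it is tangent to the strata. By uniqueness for ordinary differential equations, its flow preserves every stratum.

**Lemma 1**

1. For times $|t|\le1$, the flow of an admissible $l$-Lipschitz field is $e^{l}$-bi-Lipschitz. On $W$, it multiplies each $d_j$ and each $K-c$, $c\in\mathcal C$, by a factor $e^{O(l)}$.
2. If $1\le j\le d+1$ and $d_j(x)>0$, there are admissible fields $V_1,\dots,V_j$ which are orthonormal at $x$ and $C/d_j(x)$-Lipschitz.

(Proof) 1. Gronwall's inequality gives the bi-Lipschitz bound, and hence the claim for $d_j$.

Let $V$ be the field and let $w\in W$. Tangency to the strata gives
$$V(w,0)=(v,0),\qquad V(w,K(w)-c)=(v',dK_w(v')).$$
These vectors differ by at most $l|K(w)-c|$. Hence $|dK_w(v)|\le Cl|K(w)-c|$, which proves the claim for $K-c$.

2. We use downward induction on $j$. Let $y$ be a nearest point of $S_j$ to $x$, and let $\eta$ be a small constant. If $|x-y|\ge\eta d_j(x)$, take $j$ of the fields given by the case $j+1$. This does not occur for $j=d+1$.

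Otherwise $d_j(y)\ge d_j(x)/2$, so $y$ lies in a $j$-dimensional stratum. Prescribe an orthonormal tangent basis at $y$ and the value 0 on $S_{j-1}$, and extend by (F3). The resulting fields are within $C\eta$ of an orthonormal system at $x$. Bounded constant linear combinations make them orthonormal there. Q.E.D.

Write $\delta_j=d_j+1/n$, so that $\delta_1\ge\dots\ge\delta_{d+1}=1/n$ on $W$.

**Lemma 2** $\int_W dw/J\le CL^d$.

(Proof) Fix dyadic numbers $r_1\ge\dots\ge r_d$, and consider the set where $r_j/2<\delta_j\le r_j$ for all $j$. It is covered by $C$ balls of radius $r_1$. By (F2), its part in a ball of radius $r_j$ is covered by $C(r_j/r_{j+1})^j$ balls of radius $r_{j+1}$. Its volume is therefore at most
$$Cr_d^d\prod_{j<d}(r_j/r_{j+1})^j=Cr_1\cdots r_d .$$
There are $O(L^d)$ such sets. Q.E.D.

**Definition 4** A continuous weight $\rho>0$ on $W$, depending on $n$, is *slow* if it changes by at most a factor $C$ in each of the following cases:

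- between points at distance at most $1/n$;
- along the flow of an admissible $L^{-2}$-Lipschitz field, for times $|t|\le1$.

For $c\in\mathcal C$, let $K_c$ be $K$ truncated to the interval $[c-L^2/n,\ c+L^2/n]$. Set $\rho_c=e^{nK_c/2}J^{-1/2}$. By Lemma 1, the weights $\delta_j$, $J$ and $\rho_c$ are slow.

The next lemma is the main step. It spreads every point $x$ over a volume of about $J(x)$, while keeping nearby points together.

**Lemma 3** There is a random family of maps $\Phi_s:W\to W$, $0\le s\le d+1$, with $\Phi_0=\mathrm{id}$ and the following properties. We write $\Phi=\Phi_{d+1}$.

1. Each $\Phi_s$ is $C$-bi-Lipschitz onto its image, and $s\mapsto\Phi_s(x)$ is $C$-Lipschitz.
2. We have $J(\Phi_sx)\asymp J(x)$ and, for $c\in\mathcal C$,
$$K(\Phi_sx)-c=e^{O(L^{-2})}(K(x)-c)+O(1/n).$$
3. For every $x\in W$, the point $\Phi(x)$ has a density bounded by $P/J(x)$.

(Proof) Fix $1\le j\le d$ and a small constant $\eta$. Cover $\{x\in W:d_j(x)\ge1/n\}$ by finitely many balls $B(z,\eta d_j(z))$ centered in this set, so that the doubled balls have bounded overlap. This is the usual Whitney covering [18].

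Let $V_{z,1},\dots,V_{z,j}$ be the fields of Lemma 1(2) at $z$. For small $\eta$, on the doubled ball we have
$$\Bigl|\sum_i t_i\bigl(V_{z,i}-V_{z,i}(z)\bigr)\Bigr|\le |t|/2\qquad(t\in\mathbb R^j).\tag{1}$$
Let $\chi_z$ be a $C/d_j(z)$-Lipschitz cutoff, supported in the doubled ball and equal to 1 on $B(z,\frac32\eta d_j(z))$. With independent $t_{z,i}$ uniform in $[-1,1]$, put
$$V=\theta\sum_z d_j(z)\chi_z\sum_i t_{z,i}V_{z,i}.$$
Choose $\theta=1/(CL^2)$ so that this admissible field is $L^{-2}$-Lipschitz. Let $\Psi_j$ be its time-one map. Since $V$ vanishes on $S_{j-1}$, the flow moves $x$ by at most $2L^{-2}d_j(x)$.

If $x\in B(z,\eta d_j(z))$, its trajectory therefore stays in $\{\chi_z=1\}$. Change $t_z$ to $t_z'$ and keep the other coefficients fixed. By Gronwall's inequality, the two trajectories remain within $C\theta d_j(z)|t_z-t_z'|$ of each other. By (1), their endpoints differ by at least
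$$(1/2-CL^{-2})\,\theta d_j(z)|t_z-t_z'| .$$
Hence, for all $x\in W$, all $y$ and all $r\ge1/n$,
$$\Pr\{\Psi_j(x)\in B(y,r)\}\le P\,(r/\delta_j(x))^j.\tag{2}$$
When $d_j(x)<1/n$, this bound is trivial.

Run the independent flows $\Psi_1,\dots,\Psi_d$ in this order. Then move along the segment from $w$ to $w+n^{-1}(\zeta(w)+\eta u)$. Here $\zeta$ is a fixed smooth field pointing strictly inward on $\partial W$, and $u$ is uniform in the unit ball of $\mathbb R^d$. For small $\eta$ and large $n$, the segment lies in $W$. This defines $\Phi_s$, and properties 1 and 2 follow from Lemma 1.

Put $x_0=x$ and $x_j=\Psi_j(x_{j-1})$. Write $\delta_i$ for $\delta_i(x)$, which is comparable to every $\delta_i(x_j)$. Set
$$\beta_j=\sup_y\Pr\{x_j\in B(y,\delta_{j+1})\}.$$
If $x_j\in B(y,\delta_{j+1})$, then $x_{j-1}\in B(y,C\delta_j)$, an event of probability at most $C\beta_{j-1}$. So (2) gives $\beta_j\le P\beta_{j-1}(\delta_{j+1}/\delta_j)^j$. Multiplying these bounds, we get $\beta_d\le Pn^{-d}/J(x)$. After the last step, the density is at most $Cn^d\beta_d$. Q.E.D.

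**Lemma 4** There is a smooth field $Y$ on $W\cap\{\kappa>0\}$, nowhere pointing outward, such that
$$|Y|+|\operatorname{div}Y|\le C,\qquad \kappa\le-YK\le C\kappa .$$
Consequently, for all large $A$ and all $f\in C^1(W)$,
$$\|f\|^2\le2\int_\Lambda f^2e^{-nK}dw+\mathcal E(f).\tag{3}$$

(Proof) At a nonstationary point, Farkas' lemma gives a strictly inward direction in which $K$ decreases. A partition of unity gives a smooth field $\xi$ with these properties on $W\cap\{\kappa>0\}$.

Fix $c\in\mathcal C$. By resolution of singularities [6], there is a proper analytic map $\pi$ onto a neighborhood of $W$ with two properties. It is an isomorphism over $\{K\ne c\}$, and $K\circ\pi-c$, $g_i\circ\pi$ and $\det\pi'$ are locally monomials times units in common coordinates $u$.

Near a point over $W\cap\{K=c\}$, choose a coordinate $u_j$ dividing $K\circ\pi-c$. On a small chart, the field $u_j\partial/\partial u_j$ maps $K\circ\pi-c$ to itself times a function with values in $[1/2,C]$. The field is tangent to all coordinate hyperplanes, and it has bounded divergence for the measure $|\det\pi'|du$.

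Patch these fields by a finite partition of unity, push forward, and multiply by $-\operatorname{sign}(K-c)$. Use the result near the level $c$, and glue it to $\xi$ by a cutoff in $K$. A constant multiple of the field so obtained is the required $Y$.

The divergence theorem gives $\int_W\operatorname{div}(f^2e^{-nK}Y)\le0$. To justify this at $\{\kappa=0\}$, insert a cutoff $\chi(\kappa/\eta)$. Its derivative along $Y$ is bounded and is supported in a set whose volume tends to 0 with $\eta$. It follows that
$$\int_W n\kappa f^2e^{-nK}dw\le C\|f\|^2+C\mathcal E(f).$$
This gives (3) for $A\ge2C$. Q.E.D.

If $K(x,y)>\max(K(x),K(y))$, then $K(x,y)\in\mathcal C$, since otherwise the flow of $\xi$ would lower a connecting path. Thus, for $x,y\in\Lambda$, there is a unique $c(x,y)\in\mathcal C$ within $A/n$ of $K(x,y)$.

**Lemma 5**

1. For $x,y\in W$, we have $R(x,y)\le n^Ce^{nK(x,y)/2}$. If $|x-y|\ge1/n$, we also have $R(x,y)\ge n^{-C}e^{nK(x,y)/2}$.
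2. For $x,y\in\Lambda$ and $c=c(x,y)$, we have $R(x,y)\asymp R_{\rho_c}(x,y)$. Every path which is minimal within a factor 2 for either metric lies in $\{K<c+L^2/n\}$.

(Proof) We have $n^{-d}\le J\le C$, and $nK$ changes by $O(1)$ on an arc of length $1/n$. Together with (F1), this proves part 1.

In part 2, both distances are at most $n^Ce^{nc/2}$ for the same reason. A path from $x$ that reaches the level $c+L^2/n$ has both lengths at least $n^{-C}e^{nc/2+L^2/2}$. So nearly minimal paths stay below that level. There $m^{-1/2}\le\rho_c$, which gives $R\le R_{\rho_c}$.

Conversely, take a nearly minimal path for $R$. The two weights agree on its part outside $\Omega=\{K\le c-L^2/n\}$. If it meets $\Omega$, its weighted length is at least $n^{-C}e^{nc/2}$, because it also contains a point with $K\ge c-A/n$.

For each component of $\Omega$ met in turn, replace the part between the first and last visits by a path from (F1). This adds at most $n^Ce^{nc/2-L^2/2}$ to the $\rho_c$-length, which is negligible. Q.E.D.

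**Proof of Theorem 1.** Write $\mathcal R=\mathcal R_k(n)$.

*Lower bound.* We may assume that $\mathcal R$ exceeds a large constant. Choose $x_0,\dots,x_k\in\Lambda$ attaining at least $\mathcal R/2$ in Definition 3. Set
$$r_a=\Bigl(\frac{\mathcal R}{8m(x_a)}\Bigr)^{1/2},\qquad f_a=\Bigl(1-\frac{R(x_a,\cdot)}{r_a}\Bigr)_+ .$$
Since $r_a+r_b\le R(x_a,x_b)$, the sets $\{f_a>0\}$ are disjoint. We have $|\nabla f_a|\le m^{-1/2}/r_a$, so Lemma 2 gives $\mathcal E(f_a)\le Pm(x_a)/\mathcal R$.

By Lemma 3, $nK$ changes by $O(1)$ along $s\mapsto\Phi_s(x_a)$, and
$$R(x_a,\Phi x_a)\le Cm(x_a)^{-1/2}\le r_a/2 .$$
The density bound now gives
$$\frac14\le\mathbb E f_a(\Phi x_a)^2\le\frac{P}{m(x_a)}\int_{n\kappa\le C}f_a^2e^{-nK}dw .$$
Therefore
$$\mathcal E(f_a)\le\frac P{\mathcal R}\int_{n\kappa\le C}f_a^2e^{-nK}dw,\tag{4}$$
and $\gamma_k\le P/\mathcal R$.

*Upper bound.* Let $x_0$ maximize $m$ on $\Lambda$. Given $x_0,\dots,x_{a-1}$, let $x_a$ maximize $m$ on the compact set
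$$\{x\in\Lambda:\ m(x)R(x,x_b)^2\ge1+\mathcal R\text{ for all }b<a\},$$
if it is nonempty. The masses $m(x_a)$ do not increase. By the definition of $\mathcal R$, the process stops after at most $k$ points. Every $x\in\Lambda$ then satisfies $m(x)R(x,x_b)^2<1+\mathcal R$ for some chosen $x_b$.

For $f\in C^1(W)$, set $F(x)=\mathbb Ef(\Phi x)$. If $K(w)\le c+L^2/n$, then Lemma 3(2) gives $nK(\Phi w)\le nK_c(w)+C$. With Lemma 3(3), this yields
$$\mathbb E|\nabla f(\Phi w)|^2\le P\rho_c(w)^2\,\mathcal E(f).$$
The map $\Phi$ is $C$-Lipschitz. Integrating along a nearly minimal path for $R_{\rho_c}$ and using Lemma 5(2), we obtain
$$|F(x)-F(y)|^2\le P\,R(x,y)^2\,\mathcal E(f)\qquad(x,y\in\Lambda).$$
Impose the linear conditions $F(x_b)=0$, of which there are at most $k$. Then $mF^2\le P(1+\mathcal R)\mathcal E(f)$ on $\Lambda$. By Lemma 2, the same bound holds for $\int_\Lambda F^2e^{-nK}dw$.

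By Lemma 3(1), (2) and a change of variables,
$$\int_\Lambda|f-F|^2e^{-nK}dw\le C\,\mathbb E\int_0^{d+1}\!\!\int_\Lambda|\nabla f(\Phi_sw)|^2e^{-nK(w)}dw\,ds\le C\mathcal E(f).$$
So, on a subspace of codimension at most $k$,
$$\int_\Lambda f^2e^{-nK}dw\le P(1+\mathcal R)\,\mathcal E(f).\tag{5}$$
Together with (3), this gives $T_k\le P(1+\mathcal R)$. Q.E.D.

## 5 Appendix: Proof of Theorem 2

An infimum of integrals over all paths need not be definable. We replace it by a condition involving boundedly many points.

Let $\rho$ be a slow weight, definable as a function of $(n,w)$. For a nonempty finite set $Z\subset\mathbb R^{d+1}$, put
$$U(Z,s)=\{w\in W:\ \rho(w)(\operatorname{dist}(w,Z)+1/n)\le s\}.$$
Say that $x$ and $y$ are *$(\nu,s)$-joined* if they lie in one component of some $U(Z,s)$ with $\#Z\le\nu$. Such joins can be concatenated by taking the union of the sets $Z$.

For fixed $\nu$, let $D_\rho(x,y)$ be the infimum of these $s$. It is definable by (F1).

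**Lemma 6** For every fixed $\nu$, we have $R_\rho\le CL\,D_\rho$. If $\nu$ is a sufficiently large constant, we also have $D_\rho(x,y)\le P\,R_\rho(x,y)$ whenever $|x-y|\ge1/n$.

(Proof) Take a path in $U(Z,s)$ given by (F1). Summing over dyadic shells, we see that its $\rho$-length is at most
$$s\sum_{z\in Z}\int\frac{|dw|}{|w-z|+1/n}\le CLs .$$
This proves the first assertion.

For the second, we prove the following claim by downward induction on $j$.

*Claim $j$* ($0\le j\le d+1$). There is a constant $\nu_j$ with the following property. Suppose that a path $\Gamma$ has $\rho$-length at most $s$, where $s>0$, and that $\rho\le ns$ on $\Gamma$. If $j\ge1$, suppose also that $\rho d_j\ge L^3s$ on $\Gamma$. Then the endpoints $x,y$ of $\Gamma$ are $(\nu_j,Ps)$-joined.

Claim 0 implies the lemma. Indeed, if $|x-y|\ge1/n$, slowness shows that $\rho$ is at most $Cn$ times the $\rho$-length at every point of the path. Claim $d+1$ is vacuous, since $d_{d+1}=0$ on $W$.

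*Projection to a slice.* Let $1\le j\le d$. Let $w_0$ minimize $\rho$ on $\Gamma$, and put $r=L^{-3}d_j(w_0)$. The Euclidean length of $\Gamma$ is at most $s/\rho(w_0)\le r$.

Take the fields $V_1,\dots,V_j$ of Lemma 1(2) at $w_0$, and put $e_i=V_i(w_0)$. Let $G(t,\cdot)$ be the time-one map of $\sum t_iV_i$. For $|t|\le20r$, this field is $CL^{-3}$-Lipschitz. For such $t$ and for $w\in B=B(w_0,6r)$, the map
$$(t,w)\mapsto G(t,w)-w-\sum t_ie_i$$
vanishes at $t=0$ and is $CL^{-3}$-Lipschitz.

Let $\Pi$ be the affine subspace through $x$ orthogonal to $e_1,\dots,e_j$. By the contraction principle, each $w\in B$ has a unique $t(w)$ in this range with
$$\operatorname{pr}(w):=G(t(w),w)\in\Pi ,$$
and $|t(w)|\le2|w-x|$. The map $\operatorname{pr}$ is 2-Lipschitz and fixes $\Pi\cap B$. It preserves $W$ and $S_j$, and it changes $\rho$ by a bounded factor.

Apply $\operatorname{pr}$ to the part of $\Gamma$ from $x$ to $w_0$. We obtain a path $\Gamma'$ in $W\cap\Pi$ from $x$ to $\operatorname{pr}(w_0)$, lying within $3r$ of $w_0$. With $s'=Cs$, its $\rho$-length is at most $s'$, and $\rho\le ns'$ on it. The trajectory from $w_0$ to $\operatorname{pr}(w_0)$ has Euclidean length at most $Cs/\rho(w_0)$, so it lies in $U(\{w_0\},Cs)$.

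Put $Z=\{w_0\}\cup(\Pi\cap S_j\cap B)$. The ball $B$ misses $S_{j-1}$. At points of $S_j\cap B$, the tangent space of $S_j$ is spanned by the $V_i$, and is therefore complementary to $\Pi$. So the points of $\Pi\cap S_j\cap B$ are isolated, and $\#Z\le C$ by (F1). We have
$$\operatorname{dist}(w,Z)\le3d_{j+1}(w)\qquad(w\in\Gamma').\tag{6}$$
If $d_{j+1}(w)\le r$, this follows by applying $\operatorname{pr}$ to a nearest point of $S_j$. Otherwise it follows from $|w-w_0|\le3r$.

For $j=0$, we obtain (6) simply by taking $\Gamma'=\Gamma$, $s'=s$ and $Z=S_0$.

*Shortening the path.* By (6), every point of $\Gamma'$ with $\rho d_{j+1}\le L^3s'$ lies in $U(Z,4L^3s')$. This set has boundedly many components. Follow $\Gamma'$, and on meeting a component, pass inside that component to the last visit of $\Gamma'$ to it. Boundedly many subpaths of $\Gamma'$ remain, and Claim $j+1$ applies to each of them with $s'$.

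This proves Claim 0. For $j\ge1$, it joins $x$ to $\operatorname{pr}(w_0)$, and hence to $w_0$. The same argument joins $y$ to $w_0$. Q.E.D.

**Proof of Theorem 2(1).** In the definition of $\mathcal R_k$, replace $R(x,y)$ by $D_{\rho_c}(x,y)$ with $c=c(x,y)$ if $|x-y|\ge1/n$, and by 0 otherwise. The result $\mathcal D_k(n)$ is a definable function of $n$. Pairs with $|x-y|<1/n$ satisfy $m(x)R(x,y)^2\le C$. So Theorem 1 and Lemmas 5 and 6 give
$$T_k=(1+\mathcal D_k)L^{O(1)}.$$

Next we show that
$$n^{-C}e^{nh_k}\le1+\mathcal R_k\le n^Ce^{nh_k}.$$
The upper bound follows from Lemma 5(1). The lower bound is trivial if $h_k=0$.

If $h_k>0$, take points $x_a$ attaining $h_k$. Replace each by a minimum point of $K$ on its component of $\{K\le K(x_a)\}$. This leaves the numbers $K(x_a,x_b)$, $a\neq b$, unchanged. The new points are distinct local minima, so they belong to $\Lambda$, and Lemma 5(1) gives the lower bound.

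Consequently
$$\frac{\log(1+\mathcal D_k(n))-nh_k}{\log n}$$
is bounded and definable. By the monotonicity theorem [9], it has a limit $\Delta_k$. Q.E.D.

**Proof of Theorem 2(2).** We may assume that $\mathcal C=\{0\}$. Then $K(x,y)=\max(K(x),K(y))$. So $h_k=0$, and every set $\Omega_\varepsilon=W\cap\{K\le\varepsilon\}$ with $\varepsilon\geq 0$ is connected.

Put $J_\varepsilon=\prod_{j=1}^d(d_j+\varepsilon)$. Fix a large $\nu$, and set
$$D^\varepsilon(x,y)=\inf_{\#Z\le\nu}\ \inf_{\Gamma\subset\Omega_{3\varepsilon}}\ \max_{w\in\Gamma}\ J_\varepsilon(w)^{-1/2}(\operatorname{dist}(w,Z)+\varepsilon),$$
$$Q(\varepsilon)=1+\sup_{x_0,\dots,x_k\in\Omega_\varepsilon}\ \min_{a\ne b}\ \min(J_\varepsilon(x_a),J_\varepsilon(x_b))\,D^\varepsilon(x_a,x_b)^2 ,$$
where $\Gamma$ joins $x$ to $y$.

No exponential occurs in these definitions, so $Q$ is globally subanalytic. By its Puiseux expansion [10], $Q(\varepsilon)\asymp\varepsilon^{-\Delta}$ for a rational $\Delta\ge0$. It suffices to prove
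$$Q(L^2/n)/P\le1+\mathcal R_k(n)\le P\,Q(A/n).\tag{7}$$

For $\varepsilon=A/n$, we have $\Lambda=\Omega_\varepsilon$, and $m\asymp J_\varepsilon$ on $\Omega_{3\varepsilon}$. The first argument of Lemma 6 gives $R\le CLD^\varepsilon$. This proves the right inequality.

Now let $\varepsilon=L^2/n$, so that $J\le J_\varepsilon\le PJ$. Given $x\in\Omega_\varepsilon$, follow $s\mapsto\Phi_s(x)$ and then the flow of $Y$ for time $\log(2L^2)$. This random path is defined almost surely, lies in $\Omega_{2\varepsilon}$, and ends in $\Omega_{1/n}\subset\Lambda$.

Since $\operatorname{div}Y$ is bounded, the position at each time of the second stage has density at most $P/J(x)$. By Lemma 2, the expectation of $1/J$ at that position is at most $P/J(x)$. Markov's inequality therefore gives a point $x'\in\Lambda$ such that

- $J(x')\ge J(x)/P$;
- $x'$ is joined to $x$ in $\Omega_{2\varepsilon}$ by a path of $J^{-1/2}$-length at most $PJ(x)^{-1/2}$.

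Consider the slow definable weight
$$\rho=J^{-1/2}\exp\bigl(\min\{L^2,\ n(K-2\varepsilon)_+\}\bigr).$$
It equals $J^{-1/2}$ on $\Omega_{2\varepsilon}$. For $x,y\in\Omega_\varepsilon$, Lemma 5 gives
$$R_\rho(x,y)\le2R(x',y')+PJ(x)^{-1/2}+PJ(y)^{-1/2}\le n^C .$$
Apply Lemma 6 to $\rho$, with $\nu$ chosen large enough for this weight. The resulting path lies in $\Omega_{3\varepsilon}$, because $\rho\ge e^{L^2}/C$ outside that set. Hence
$$D^\varepsilon(x,y)\le P\bigl(R(x',y')+J(x)^{-1/2}+J(y)^{-1/2}\bigr).$$
For $|x-y|<1/n$, this inequality is immediate with $Z=\{x\}$.

Since $m\asymp J$ on $\Lambda$, we conclude that
$$\min(J_\varepsilon(x),J_\varepsilon(y))\,D^\varepsilon(x,y)^2\le P+P\min(m(x'),m(y'))\,R(x',y')^2 .$$
This proves the left inequality in (7). Q.E.D.

## 6 Appendix: Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Put $z=y/x^2$, so that $K=x^6\varphi(z)$ with $\varphi(z)=z^3-3z+s$. There is a valley at $z=1$, where $\varphi=-a$ with $a=2-s$. There is a ridge at $z=-1$, where $\varphi=b=2+s$.

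Every point above the ridge descends vertically to the valley, and then along it to $w_+=(1,1)$. Every point below the ridge descends to the edge $y=-2$, and then along it to $w_-=(0,-2)$. We have $K(w_+)=-a$, $K(w_-)=-8$ and $K(w_+,w_-)=0$.

Let $\Omega_+$ be the component of $\{K<0\}$ containing $w_+$. Laplace's method gives
$$\int_{\Omega_+}e^{-nK}\asymp e^{na}n^{-3/2},$$
and this integral is concentrated near $w_+$.

Define $x_0$ by $nx_0^6=L/12$, and let $I=[x_0,(1+1/L)x_0]$. On $I$ we have $nx^6=L/12+O(1)$. This choice balances travel along the valley against a crossing of the ridge:
$$x_0n^{a/12}=n^{-s/12}L^{O(1)},\qquad x_0^{-1}n^{-b/12}=n^{-s/12}L^{O(1)}.\tag{8}$$

*Lower bound.* Let $\chi(t)=\min(1,t_+)$ and
$$f=\chi(L(x/x_0-1))\,\chi(L(z+1)).$$
The derivative of the first factor contributes only where $x\in I$ and $z\ge-1$. Its contribution to $\mathcal E(f)$ is at most
$$\frac{CL^2}{x_0^2}\int_I x^2\int_{-1}^\infty e^{-nx^6\varphi(z)}dz\,dx\le Px_0n^{a/12}.$$
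The derivative of the second contributes only where $x\ge x_0$ and $0\le z+1\le1/L$. There $\varphi\ge b-3/L^2$ and $|\nabla z|\le C/x^2$. So its contribution is at most
$$CL\int_{x_0}^1x^{-2}e^{-nx^6(b-3/L^2)}dx\le Px_0^{-1}n^{-b/12}.$$
Since $f=1$ near $w_+$ and $f=0$ near $w_-$, we have $\inf_t\|f-t\|^2\ge e^{na}n^{-3/2}/C$. By (8), $T_1\ge e^{na}n^{s/12-3/2}/P$.

*Upper bound.* Choose $x_1\in I$ and $z_1\in[1,1+1/L]$ independently and uniformly. Go vertically from $(x_1,-2)$ to the parabola $z=z_1$, and follow this parabola to $x=1$.

Let $\sigma$ be the density of the expected length measure of this path. The vertical part contributes at most $L/x_0$ to $\sigma$. The parabolic part contributes at most $CL/x^2$, and there $\varphi\le-a+4/L^2$. As above,
$$\int\sigma^2e^{nK}\le Px_0n^{b/12}+Px_0^{-1}n^{-a/12}\le Pn^{s/12}.$$
By the Cauchy–Schwarz inequality and Lemma 2, the expected weighted length $\int\sigma m^{-1/2}$ is at most $Pn^{s/24}$. By Lemma 5(1), the endpoints are exponentially close to $w_-$ and $w_+$ in the metric $R$. Hence $R(w_-,w_+)^2\le Pn^{s/12}$.

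Now consider a pair $w,w'\in\Lambda$ in the definition of $\mathcal R_1$. By Lemma 5(1), it contributes at most $n^C$ unless its points lie on opposite sides of the ridge and both satisfy $K<-A/n$.

In that case both satisfy $K\le-1/C$, since they belong to $\Lambda$. They are then exponentially close to $w_\pm$ in the metric $R$, so $R(w,w')^2\le Pn^{s/12}$. If $w$ is the point in $\Omega_+$, then $\Phi(w)\in\Omega_+$, and Lemma 3 gives $m(w)\le P\int_{\Omega_+}e^{-nK}$. Theorem 1 now gives $T_1\le Pe^{na}n^{s/12-3/2}$. Q.E.D.

**Proof of Theorem 4.** 1. We use Watanabe's standard form of the likelihood [21]. In a chart of the resolution in Lemma 4, $K\circ\pi$ is a unit times $u^{2\alpha}$. The bound $\mathbb E\,\ell^2\le CK$ shows that $\ell(\cdot,\pi(u))/u^\alpha$ is analytic with values in $L^2(q)$. Thus
$$n(K_n-K)\circ\pi=\sqrt n\,u^\alpha\xi_n(u),$$
where each derivative of the centered empirical process $\xi_n$ has a second moment bounded uniformly in $n$ on compact subsets of the chart. By the Sobolev embedding theorem, the local $C^1$ norms of $\xi_n$ are bounded in probability.

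The field $Y$ lifts to a smooth field tangent to $\{u^\alpha=0\}$. Hence, on events of probability arbitrarily close to 1, and with $C$ depending on that probability,
$$|nK_n-nK|+|Y(nK_n-nK)|\le C\sqrt{nK}.$$
On these events,
$$nK/2-C\le nK_n\le2nK+C,\qquad -Y(nK_n)\ge nK/2-C .$$

The proof of (3) therefore works for the weight $e^{-nK_n}$, with a larger $A$. Combine it with (5), applied with $2n$ and $2A$. This gives $\widehat T_k(n)\le PT_k(2n)$.

If $\Delta_k>0$, the functions in (4), constructed for $n/2$, give $\widehat T_k(n)\ge T_k(n/2)/P$. If $\Delta_k=0$, we use $\widehat T_k\ge1$. Theorem 2(2) completes the proof of part 1.

2. Since $K$ is smooth and nonnegative near $W$, the function $\sqrt K$ is Lipschitz on $W$. Let $\bar f(w)$ be the mean of $f$ over the ball with center $w+n^{-1/2}\zeta(w)$ and radius $\eta n^{-1/2}$. For $w\in\Lambda$, we have $nK\le C$ on the segments from $w$ to this ball. Hence $\int_\Lambda|f-\bar f|^2\le C\mathcal E(f)$.

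Join $x,y\in\Lambda$ by a path $\Gamma\subset\Lambda$ from (F1). Then
$$|\bar f(x)-\bar f(y)|^2\le Cn^{d/2}\int_\Gamma\int_{W\cap B(w,Cn^{-1/2})}|\nabla f|^2\ |dw|\le Cn^{(d-1)/2}\mathcal E(f).$$
The volume of $\Lambda$ is at most $Pn^{-\lambda}$. Applying (3) to $f-\bar f(x)$, we obtain $T_1\le C+Pn^{(d-1)/2-\lambda}$.

3. Let $\lambda'$ be the minimum in the statement, and let $f$ be $\phi/\eta$ truncated to $[-1,1]$. For small fixed $\eta$, compactness gives $\mathcal E(f)\le n^{-\lambda'+o(1)}$. Since $f=-1$ near $x$ and $f=1$ near $y$,
$$\inf_t\|f-t\|^2\ge n^{-\max(\lambda(x),\lambda(y))+o(1)}.$$
The ratio of these two bounds gives the assertion. Q.E.D.

## References

[1] L. V. Ahlfors, *Conformal Invariants*, McGraw-Hill, 1973.

[2] M. Aoyagi, Log canonical threshold of Vandermonde matrix type singularities and generalization error of a three-layered neural network in Bayesian estimation, *Int. J. Pure Appl. Math.* 52 (2009).

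[3] M. Assal, J.-F. Bony and L. Michel, Metastable diffusions with degenerate drifts, *Ann. Inst. Fourier* 75 (2025).

[4] B. Avelin, V. Julin and L. Viitasaari, Geometric characterization of the Eyring–Kramers formula, *Comm. Math. Phys.* 404 (2023).

[5] N. Berglund and B. Gentz, The Eyring–Kramers law for potentials with nonquadratic saddles, *Markov Process. Related Fields* 16 (2010).

[6] E. Bierstone and P. Milman, Canonical desingularization in characteristic zero by blowing up the maximum strata of a local invariant, *Invent. Math.* 128 (1997).

[7] A. Bovier, V. Gayrard and M. Klein, Metastability in reversible diffusion processes II, *J. Eur. Math. Soc.* 7 (2005).

[8] S. Chewi and A. Stromme, The ballistic limit of the log-Sobolev constant equals the Polyak–Łojasiewicz constant, preprint, 2024.

[9] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

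[10] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* 84 (1996).

[11] Y. Gong, N. He and Z. Shen, Poincaré inequality for local log-Polyak–Łojasiewicz measures, preprint, 2025.

[12] B. Helffer, M. Klein and F. Nier, Quantitative analysis of metastability in reversible diffusion processes via a Witten complex approach, *Mat. Contemp.* 26 (2004).

[13] J.-P. Henry and A. Parusiński, Existence of moduli for bi-Lipschitz equivalence of analytic functions, *Compositio Math.* 136 (2003).

[14] R. Holley, S. Kusuoka and D. Stroock, Asymptotics of the spectral gap with applications to the theory of simulated annealing, *J. Funct. Anal.* 83 (1989).

[15] D. Le Peutrec, F. Nier and C. Viterbo, Bar codes of persistent cohomology and Arrhenius law for p-forms, *Astérisque* 450 (2024).

[16] T. Mostowski, Lipschitz equisingularity, *Dissertationes Math.* 243 (1985).

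[17] A. Parusiński, Lipschitz stratification of subanalytic sets, *Ann. Sci. École Norm. Sup.* 27 (1994).

[18] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

[19] N. Tiwary, M. Jhajharia and A. Banerjee, Width improves posterior sampling in Bayesian neural networks, arXiv:2611.38578.

[20] A. Valette and G. Valette, Poincaré inequality on subanalytic sets, *J. Geom. Anal.* 31 (2021).

[21] S. Watanabe, *Algebraic Geometry and Statistical Learning Theory*, Cambridge University Press, 2009.

[22] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. 1834, Springer, 2004.
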